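\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{prp}{Proposition}
\newtheorem{cl}{Corollary}
\newtheorem*{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

{\LARGE\flushleft The Possible Trade-offs between Depth and Width of Feedforward ReLU Networks\par}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{center}{\bf Abstract}\end{center}
For a finite two-category data set, let $w_K$ be the least width at which a ReLU network with $K$ hidden layers classifies it. We determine which sequences $w_1,\dots,w_L$ occur, up to one constant in an exponent. Put $t=\lfloor (J-2)/(K-1)\rfloor$. Every such sequence is nonincreasing and satisfies $w_K\le 2^{3tw_J}$ for $2\le K<J$. Conversely, every nonincreasing sequence of integers at least $23$ with $w_K\le 2^{tw_J/8}$ for $2\le K<J$ is attained \emph{exactly} by some data set. In the worst case, reducing a network of width $m$ from $J$ to $K$ hidden layers costs width $2^{\Theta(mJ/K)}$, uniformly in $2\le K<J$. We also treat layers of unequal widths. Given any finite family of encoders with mildly decreasing widths, we construct a data set whose solving architectures, up to a size bound that can be exponential, are exactly the enlargements of those encoders. No restriction is placed on the weights.

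\section{Introduction}
Huang (2022) set out to explain the architectures used in engineering by constructing their solutions on finite data. Two mechanisms are central there. A further layer can cancel the interference among hyperplanes, which gives deep layers an advantage. A solution also survives the addition of units and layers, which accounts for overparameterization. Both give sufficient conditions. They leave open how large the advantage of depth can be, and what the set of \emph{all} architectures that solve a data set can look like. We answer the first question, and we answer the second for networks of constant width and for encoders.

\subsection{An Inverse Problem}
Let $w_K(D)$ be the least width at which $K$ hidden layers classify a data set $D$. The sequence $w_1(D),w_2(D),\dots$ is the trade-off curve of $D$. A general law that exchanges depth for width is a constraint on this curve, and a depth separation shows that some proposed constraint is false. We ask for all the constraints at once: which sequences are trade-off curves? The model is the theorem of Bernstein (1938) that the errors of best polynomial approximation can be prescribed at will.

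Write
\begin{equation}\label{eq:t}
t(K,J)=\Big\lfloor\frac{J-2}{K-1}\Big\rfloor\qquad(2\le K<J),
\end{equation}
a positive integer between $J/(2K)$ and $2J/K$. Our answer is that, apart from very small widths, there are only two laws:
\begin{equation}\label{eq:laws}
w_1\ge w_2\ge\cdots\ge w_L,\qquad \log_2 w_K\le c\,t(K,J)\,w_J\quad(2\le K<J\le L).
\end{equation}
They are necessary with $c=3$ and sufficient with $c=1/8$ (theorem \ref{thm:curve}). The term $w_1$ has no upper bound.

\subsection{Earlier Work}
Eldan and Shamir (2016) separated one hidden layer from two. The method of counting linear pieces (Telgarsky, 2016) shows that $J$ hidden layers of width $m$ can require width about $m^{J/K}$ with $K$ hidden layers. Krishnan and Mossel (2026) obtained a bound of this type for exact computation on binary inputs. Grillo and Mont\'ufar (2026) gave a depth hierarchy among networks with generic parameters.

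The closest work is that of Safran (2026b), who proved an exponential $L_2$ hierarchy between all adjacent depths. The fact that one more layer can save exponentially many units is therefore his. We add the order of the exponent for every pair of depths and, above all, the exact realization of whole curves and of whole sets of architectures. We know of no earlier result of the latter kind.

Another line of work finds the width needed for the hardest data set of a given cardinality (Yun et al., 2019; Yang and Yang, 2026). It describes the upper envelope of the curves and not the individual curves.

\subsection{Evaluation of the Results}
Three consequences show the scope of the results. First, the worst-case cost of reducing the depth is $2^{\Theta(mJ/K)}$, whereas counting pieces gives only $2^{\Omega((\log m)J/K)}$.

Second, depth obeys no law of diminishing returns. One data set needs width exactly $2^{100}$ at every depth from $1$ to $99$, and width exactly $800$ at depth $100$. On another, each of a hundred added layers lowers the width by exactly one.

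Third, every unit of every layer can be indispensable. There is a data set whose minimal architectures, among all those of depth and width at most $10^6$, are precisely $(4096,512)$, $(3072,2048)$ and $(2048,1024,512)$.

\subsection{Arrangements and Contributions}
Section 2 gives the notation and introduces joint sets, which offer a network several ways of finding the same label. Section 3 shows that the interference in a three-layer network can have unbounded cost. Section 4 proves the general upper bound (theorem \ref{thm:upper}).

Section 5 proves two lower-bound principles. Both hold for joint sets, so a network gains nothing by combining ways that it cannot complete separately. Section 6 derives the sharp trade-off (theorem \ref{thm:sharp}).

Section 7 contains the main results, on trade-off curves (theorem \ref{thm:curve}) and on encoders (theorem \ref{thm:enc}). Section 8 is a discussion.

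\section{Preliminaries}
\subsection{Notation of Architectures}
Let $\sigma(u)=\max(0,u)$, applied to vectors coordinatewise.

\begin{dfn}
An architecture is a list $s=(s_1,\dots,s_K)$ of positive integers, and $K\ge0$ is its depth. A network of architecture $s$ on $\R^n$ is a function
\[
g=A_K\circ\sigma\circ A_{K-1}\circ\cdots\circ\sigma\circ A_0,
\]
where the $A_j$ are affine, $A_{j-1}$ takes values in $\R^{s_j}$, and $A_K$ is real-valued unless stated otherwise. We write $m^{(K)}$ for $K$ layers of width $m$. We say that $s$ dominates $(m_1,\dots,m_J)$ if $K\ge J$ and $s_j\ge m_j$ for all $j\le J$.
\end{dfn}

Only hidden layers are listed. Thus $m^{(K)}$ corresponds to $n^{(1)}m^{(K)}1^{(1)}$ in Huang (2022), and a three-layer network has depth $1$.

\subsection{Labelled Sets}
\begin{dfn}
A labelled set is a set $X\subset\R^n\times\{-1,1\}$. A function $g$ classifies $X$ if $\lambda g(x)>0$ for all $(x,\lambda)\in X$. A data set is a finite labelled set in which no point has both labels. For a data set $D$, $w_K(D)$ is the least $m$ such that some network of architecture $m^{(K)}$ classifies $D$.
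\end{dfn}

\begin{dfn}
An architecture $s$ fails on $X$ if some finite subset of $X$ is classified by no network of architecture $s$. Such a subset is called a witness.
\end{dfn}

\begin{dfn}
The joint set of labelled sets $X_1,\dots,X_\nu$ is
\[
X_1\otimes\cdots\otimes X_\nu=\{((x_1,\dots,x_\nu),\lambda):(x_i,\lambda)\in X_i\text{ for all }i\}.
\]
For $\nu=0$ it is the single point of $\R^0$ with both labels, on which every architecture fails.
\end{dfn}

A network that classifies one factor classifies the joint set, by ignoring the other coordinates.

\subsection{Several Notes}
\begin{itemize}
\item[1.] If an architecture classifies a data set, so does every architecture that dominates it. Surplus units receive zero weights, and each surplus layer carries the output plus a large constant. In particular $w_{K+1}(D)\le w_K(D)$. Also $w_1(D)$ is finite (Huang, 2022, corollary 3).

\item[2.] We say that $X$ contains a copy of $X'$ if there is an affine map $\varphi$ with $(\varphi(z),\lambda)\in X$ for all $(z,\lambda)\in X'$. Failure on $X'$ then implies failure on $X$, since $g\circ\varphi$ has the architecture of $g$. Copies in the factors give a copy in the joint set.

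\item[3.] For a function $f$, put $X(f)=\{(x,\lambda):\lambda f(x)>0\}$.

\item[4.] Let $C(p,\eta)=\{x:\|x-p\|_\infty\le\eta\}$. The hyperplane $a\cdot x+b=0$ meets this cube if and only if $|a\cdot p+b|\le\eta\|a\|_1$.

\item[5.] Let $P\subset\R^n$ be finite. For all small $\eta$ and every hyperplane, the points $p\in P$ whose cubes $C(p,\eta)$ meet it lie in a common hyperplane. The reason is that $n+1$ affinely independent points stay independent under small displacements.
\end{itemize}

\section{Three-Layer Network}
Huang (2022, definition 7) identified the interference among hyperplanes as the difficulty of three-layer networks. We show that no width overcomes it on the set
\[
\Pi=\{(x,\sgn(x_1x_2x_3)):x\in[-1,1]^3,\ x_1x_2x_3\ne0\}.
\]
The proof reduces to the classical fact that parity is not the sign of a polynomial of lower degree (Minsky and Papert, 1969).

\begin{prp}\label{prp:parity}
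For all $w,\nu\ge1$, the architecture $w^{(1)}$ fails on the joint set of $\nu$ copies of $\Pi$.
\end{prp}
\begin{proof}
Let $N=3\nu$, and let $H>w\binom{N+1}{2}$ be an integer. The witness consists of the points $x=(\xi_1a_1,\dots,\xi_Na_N)$ of the joint set with $\xi_i=\pm1$ and
\[
a_i\in\{(N^2+1)^{-h}:h=1,\dots,H\}.
\]
Fix a network $g$ of architecture $w^{(1)}$, and choose the magnitudes $a_i$ independently and uniformly.

Consider a unit $\sigma(v\cdot x+b)$ and the $N+1$ numbers $|b|,|v_1|a_1,\dots,|v_N|a_N$. Of any two nonzero ones, at least one involves some $a_i$. Given the other magnitudes, at most one value of this $a_i$ puts their ratio in $[1/N,N]$. So the probability that such a ratio occurs for some pair and some unit is at most
\begin{equation}\label{eq:bad}
w\binom{N+1}{2}\Big/H<1.
\end{equation}
Fix magnitudes for which none occurs.

In each unit that is not identically zero, the largest of the $N+1$ numbers now exceeds the sum of the others. Hence $\sgn(v\cdot x+b)$ is either constant or equal to $\pm\xi_i$ for a single $i$. Since $\sigma(u)=u(1+\sgn u)/2$, the output $g$ is a polynomial of degree at most $2$ in $\xi$.

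For $\lambda=\pm1$, let $\xi$ be uniform among the sign vectors whose $\nu$ triples all have product $\lambda$. Its coordinates are unbiased and pairwise independent. The mean of $g$ is therefore the same for both labels. So $g$ cannot be positive on one category and negative on the other.
\end{proof}

Two hidden layers suffice for $\Pi$. The function
\[
\psi(u,v)=\sigma(u+v)-\sigma(u-v)-v=\tfrac12(|u+v|-|u-v|)
\]
has the sign of $uv$, and $v=\sigma(v+1)-1$ for $v\ge-1$. Thus
\begin{equation}\label{eq:psi}
\psi(\psi(x_1,x_2),x_3)
\end{equation}
is computed on $[-1,1]^3$ with architecture $(4,3)$, and it classifies $\Pi$.

\section{Deep-Layer Network}
With two or more hidden layers, the cost of reducing the depth is bounded independently of the data. Enumerating activation patterns is a known way of flattening a network (Villani and Schoots, 2023). We enumerate them one block of layers at a time. Wrong patterns are silenced by large negative weights, as in the interference-avoiding principle of Huang (2022, theorem 4). The layer that does this also starts the next block.

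\begin{thm}\label{thm:upper}
Let $2\le K<J$ and $t=t(K,J)$. Let $f$ have architecture $m^{(J)}$ and any number of outputs, and let $E$ be a finite set of inputs. Then some network of depth $K$ and width at most
\[
(t+1)\,m\,4^{tm}\le2^{3tm}
\]
agrees with $f$ on $E$.
\end{thm}
\begin{proof}
We have $K-1\le J-1\le(K-1)(t+1)$. So layers $1,\dots,J-1$ can be split into $K-1$ nonempty consecutive blocks of at most $t+1$ layers. Layer $J$ alone is block $K$. Let $y_l$ be the output of the last layer of block $l$, and let $y_0$ be the input. Choose $\gamma>0$ no larger than any positive input sum of a hidden unit on $E$.

A \emph{guess} $\pi$ for block $l$ declares each unit of the block, except those of its last layer, to be on or off. There are at most $2^{tm}$ guesses. At a given input, the true guess declares a unit on exactly when its input sum is positive.

Replace $\sigma$ by the identity at the units declared on, and by zero at those declared off. The input sum of each unit $u$ of the block becomes an affine function $z_{\pi,u}$ of $y_{l-1}$. Put $\ell_{\pi,u}=\gamma-z_{\pi,u}$ if $u$ is declared on, and $\ell_{\pi,u}=z_{\pi,u}$ otherwise. Let $\mathcal L_l$ be the list of these affine functions, so that $|\mathcal L_l|\le(t+1)m2^{tm}$. Define
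\[
e_\pi=\sum_{u\text{ guessed}}\sigma(\ell_{\pi,u}(y_{l-1})),\qquad
y_l^\pi=\big(\sigma(\ell_{\pi,u}(y_{l-1}))\big)_{u\text{ in the last layer}}.
\]
At a point of $E$, the true guess has $e_\pi=0$ and $y_l^\pi=y_l$. Any other guess has $e_\pi\ge\gamma$. Indeed, for a wrongly guessed unit in the earliest layer that contains one, $z_{\pi,u}$ is the true input sum, and so $\ell_{\pi,u}\ge\gamma$.

We build the new network so that, on $E$, each $\sigma(\ell(y_{l-1}))$ with $\ell\in\mathcal L_l$ is a linear combination of the outputs of its layer $l$. For $l=1$, take these functions as the units. Suppose that layer $l$ has been built. Then $e_\pi$ and $y_l^\pi$ are linear in its outputs. For each $\ell\in\mathcal L_{l+1}$ and each guess $\pi$ for block $l$, put the unit
\begin{equation}\label{eq:gate}
\sigma\big(\ell(y_l^\pi)-\Lambda e_\pi\big)
\end{equation}
in layer $l+1$. As $E$ is finite, a large $\Lambda$ makes this unit vanish whenever $\pi$ is wrong. Its sum over $\pi$ is then $\sigma(\ell(y_l))$, as required.

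Each layer has at most $(t+1)m4^{tm}$ units. The list $\mathcal L_K$ consists of the input sums of layer $J$, so $f$ is affine in the outputs of the new layer $K$. Finally, $(t+1)m\le2^{t+m-1}\le2^{tm}$.
\end{proof}

\section{Two Basic Principles}
From now on $q$ denotes a fixed upper bound on the number of factors in a joint set. The constructions below work for every $q$, and their widths and rates do not depend on it.

\subsection{Layer-removing Principle}
A layer whose hyperplanes miss a batch of points only transmits that batch by an affine map. Huang (2022, section 7) used such layers to enlarge solutions. Safran (2026a) used restriction to a region where a layer is affine to prove lower bounds by induction on the depth. We need a form of this argument for joint sets.

\begin{dfn}\label{dfn:hide}
A labelled set $X$ hides $X'$ at rate $\rho$ if, for every finite $Z\subset X'$, there are $\eta>0$, points $p_1,\dots,p_R$ and affine maps $\varphi_1,\dots,\varphi_R$ such that
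\begin{itemize}
\item[(i)] $(\varphi_r(z),\lambda)\in X$ and $\varphi_r(z)\in C(p_r,\eta)$ for all $r$ and all $(z,\lambda)\in Z$;
\item[(ii)] every hyperplane meets $C(p_r,q\eta)$ for at most $\rho R$ indices $r$.
\end{itemize}
\end{dfn}

\begin{lem}[Layer-removing principle]\label{lem:remove}
Let $\nu\le q$. For $i=1,\dots,\nu$, suppose that $X_i$ hides $X_i'$ at a rate $\rho_i<1/s_1$. If $(s_2,\dots,s_K)$ fails on $\bigotimes_iX_i'$, then $(s_1,\dots,s_K)$ fails on $\bigotimes_iX_i$.
\end{lem}
\begin{proof}
The case $\nu=0$ is trivial. Otherwise let $Z$ be a witness in $\bigotimes_iX_i'$. Apply definition \ref{dfn:hide} to its projection on each factor, obtaining $\eta_i$, $p_{i,r}$ and $\varphi_{i,r}$. For $r=(r_1,\dots,r_\nu)$, the product map $\Phi_r=\prod_i\varphi_{i,r_i}$ sends the points of $Z$ into the box $B_r=\prod_iC(p_{i,r_i},\eta_i)$. We show that the union of these labelled images is a witness.

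Fix a network $g$ of architecture $(s_1,\dots,s_K)$, and choose the $r_i$ independently and uniformly. Take a nonconstant input sum $\sum_ja_j\cdot x_j+b$ of the first layer, and let $i$ maximize $\eta_i\|a_i\|_1$. If this sum vanishes somewhere on $B_r$, then
\[
\Big|a_i\cdot p_{i,r_i}+\Big(b+\sum_{j\ne i}a_j\cdot p_{j,r_j}\Big)\Big|
\le\sum_j\eta_j\|a_j\|_1\le q\eta_i\|a_i\|_1.
\]
Given the $r_j$ with $j\ne i$, this says that a fixed hyperplane meets $C(p_{i,r_i},q\eta_i)$. Its probability is at most $\rho_i<1/s_1$.

Hence some $B_r$ is missed by all hyperplanes of the first layer. That layer is affine on $B_r$. So $g\circ\Phi_r$ agrees on $Z$ with a network of architecture $(s_2,\dots,s_K)$, and it misclassifies a point of $Z$.
\end{proof}

\subsection{Narrow-layer Principle}
A first layer with fewer units than inputs is blind to some direction. This observation is standard in lower bounds on width (Lu et al., 2017; Hanin and Sellke, 2017). On a finite set it is not enough by itself, since the blind direction need not join two data points.

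\begin{dfn}
A continuous function $f:\R^n\to\R$ is full if for every $e\ne0$ there are $x\in\R^n$ and $\tau\in\R$ with $f(x)<0<f(x+\tau e)$.
\end{dfn}

\begin{lem}[Narrow-layer principle]\label{lem:narrow}
Let $f:\R^n\to\R$ be full and let $s_1<n$. If $s=(s_1,\dots,s_K)$ fails on $X'$, then it fails on $X(f)\otimes X'$.
\end{lem}
\begin{proof}
By continuity and the compactness of the unit sphere, there are $\delta>0$ and a bounded set $U\subset\R^n$ with the following property. For every unit vector $e$ there are an open ball $B$ of radius $\delta$ and a number $\tau$ such that $f<0$ on $B$, $f>0$ on $B+\tau e$, and both balls lie in $U$.

Let $Z\subset X'$ be a witness, and put $N=|Z|(1+s_1+\dots+s_K)$. Take a finite set $\Gamma$ that meets every ball of radius $2^{-N}\delta$ contained in $U$. We claim that
\begin{equation}\label{eq:wit}
\{((x,z),\lambda):x\in\Gamma,\ (z,\lambda)\in Z,\ \lambda f(x)>0\}
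\end{equation}
is a witness.

Let $g(x,z)$ have architecture $s$. Since $s_1<n$, the first-layer weights annihilate $(e,0)$ for some unit vector $e$. Take the corresponding $B$ and $\tau$. Then $g(x+\tau e,z)=g(x,z)$ for all $x$ and $z$.

For any affine function, an open ball contains an open ball of half the radius on which the sign of the function is constant. For each $(z,\lambda)\in Z$, apply this to the input sums of the units of $g(\cdot,z)$ in the order of the layers, ending with the output. Each sum is affine on the current ball, because the earlier signs are constant there. After $N$ steps we have a ball $B'\subset B$ of radius $2^{-N}\delta$ on which every $g(\cdot,z)$ has constant sign.

For fixed $x$, the function $g(x,\cdot)$ has architecture $s$, so it misclassifies a point of $Z$. Thus a single $(z,\lambda)\in Z$ satisfies $\lambda g(x,z)\le0$ for all $x\in B'$, and hence also for all $x\in B'+\tau e$. Choose $x\in\Gamma\cap B'$ if $\lambda=-1$, and $x\in\Gamma\cap(B'+\tau e)$ if $\lambda=1$. This gives a misclassified point of the set in equation \ref{eq:wit}.
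\end{proof}

\section{The Cost of Missing Layers}
\subsection{Construction Method}
We construct one layer that maps many small cubes onto a large one, as in the folding constructions of Mont\'ufar et al.\ (2014). Here the cubes are placed so that a hyperplane meets very few of them. The dimension is preserved, so the layer can be repeated without any growth in width.

\begin{lem}\label{lem:cubes}
Let $d,k\ge3$ and $Q=[-1,1]^d$. There are $\varepsilon>0$ and maps $\varphi_\alpha(z)=p_\alpha+\varepsilon z$, for $\alpha\in\{1,\dots,k\}^d$, such that
\begin{itemize}
\item[(a)] the cubes $\varphi_\alpha(qQ)$ are disjoint subsets of $Q$, and every hyperplane meets at most $2^{d-1}$ of them;
\item[(b)] some network $T:\R^d\to\R^d$ with one hidden layer of $(2k-1)d$ units satisfies $T(\varphi_\alpha(z))=z$ for all $\alpha$ and all $z\in Q$.
\end{itemize}
\end{lem}
\begin{proof}
Let $c_a=-1+(2a-1)/k$ for $a=1,\dots,k$, and let $\mathbf e_i$ be the coordinate vectors. Choose $v_{i,a}\in C(c_a\mathbf e_i,1/(4dk))$ and put
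\[
p_\alpha=\sum_{i=1}^dv_{i,\alpha_i}=V\chi_\alpha.
\]
Here $V$ has the columns $v_{i,a}$, and $\chi_\alpha\in\{0,1\}^{dk}$ indicates the pairs $(i,\alpha_i)$.

For any $d+1$ affinely independent vectors $\chi_\alpha$, the determinant that tests the affine independence of their images is a nonzero polynomial in $V$. Choose $V$ outside the zero sets of these finitely many polynomials. If some points $p_\alpha$ lie in a hyperplane, their vectors $\chi_\alpha$ then lie in an affine subspace of dimension $d-1$. Such a subspace projects injectively onto some $d-1$ coordinates, so it contains at most $2^{d-1}$ vectors of zeros and ones. By note 5, the bound in (a) holds for small $\varepsilon$.

Take also $q\varepsilon\le1/(4k)$. Then $|x_i-c_{\alpha_i}|\le1/(2k)$ on $\varphi_\alpha(qQ)$, which gives the rest of (a). For $a<k$, the function
\[
\theta_a(u)=k\,\sigma\big(u-c_a-\tfrac1{2k}\big)-k\,\sigma\big(u-c_a-\tfrac3{2k}\big)
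\]
is $0$ for $u\le c_a+1/(2k)$ and is $1$ for $u\ge c_{a+1}-1/(2k)$. Hence
\[
p(x)=\sum_{i=1}^d\Big(v_{i,1}+\sum_{a<k}\theta_a(x_i)(v_{i,a+1}-v_{i,a})\Big)
\]
equals $p_\alpha$ on $\varphi_\alpha(Q)$. Put $T(x)=(x-p(x))/\varepsilon$ on $Q$, computing $x_i$ as $\sigma(x_i+1)-1$. This uses $2(k-1)d+d$ units.
\end{proof}

With these maps define
\begin{equation}\label{eq:Y}
\begin{aligned}
Y_2&=\{(x,\sgn(x_1x_2x_3)):x\in Q,\ x_1x_2x_3\ne0\},\\
Y_{J+1}&=\{(\varphi_\alpha(z),\lambda):(z,\lambda)\in Y_J,\ \alpha\in\{1,\dots,k\}^d\}.
\end{aligned}
\end{equation}
We call $Y_J$ a \emph{nested set} of height $J$ and rate $\rho=2^{d-1}/k^d$. Applying $T$ a total of $J-2$ times, and then the network of equation \ref{eq:psi}, classifies $Y_J$ with depth $J$ and width $(2k-1)d$. For $k=4$ the width is $7d$ and $\rho=2^{-d-1}$.

\begin{prp}\label{prp:nested}
Consider at most $q$ nested sets, of heights $J_i>K$ and rates $\rho_i$. Suppose that either $K=1$, or $K\ge2$ and $w\rho_i^{\,t(K,J_i)}<1$ for all $i$. Then $w^{(K)}$ fails on their joint set.
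\end{prp}
\begin{proof}
First, $Y_{J+t}$ hides $Y_J$ at rate $\rho^t$. Use the maps $\varphi_{\alpha_1}\circ\dots\circ\varphi_{\alpha_t}$, with the images of $0$ as centers and $\eta=\varepsilon^t$. A hyperplane that meets the image of $qQ$ under such a map also meets $\varphi_{\alpha_1}\circ\dots\circ\varphi_{\alpha_l}(qQ)$ for every $l\le t$. Given $\alpha_1,\dots,\alpha_{l-1}$, lemma \ref{lem:cubes}(a) leaves at most $2^{d-1}$ of the $k^d$ values for $\alpha_l$. This gives the stated rate.

Every nested set contains a copy of $\Pi$. So the case $K=1$ follows from proposition \ref{prp:parity} and note 2.

For $K\ge2$ put $t_i=t(K,J_i)$. By equation \ref{eq:t}, $J_i-(K-1)t_i\ge2$. The architecture $w^{(1)}$ fails on the joint set of the nested sets with these reduced heights. Now apply lemma \ref{lem:remove} a total of $K-1$ times. Each application adds one layer of width $w$ and raises the $i$th height by $t_i$.
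\end{proof}

\subsection{General Result}
\begin{thm}\label{thm:sharp}
Let $m\ge21$, $2\le K<J$ and $t=t(K,J)$. Then
\[
2^{tm/7}\ \le\ \max\{w_K(D):w_J(D)\le m\}\ \le\ (t+1)\,m\,4^{tm}.
\]
A single data set in dimension $\lfloor m/7\rfloor$ gives the lower bound for all these $K$, and its value $w_1(D)$ can be made arbitrarily large.
\end{thm}
\begin{proof}
The upper bound is theorem \ref{thm:upper}. For the lower bound take $Y_J$ with $k=4$ and $d=\lfloor m/7\rfloor$. It is classified by $m^{(J)}$. By proposition \ref{prp:nested}, $w^{(K)}$ fails on it for $w=2^{(d+1)t}-1$, and $w^{(1)}$ fails for any $w$. Let $D$ be the union of the witnesses, and note that $d+1\ge m/7$.
\end{proof}

\begin{cl}
Let $n\ge3$, $m\ge6n$ and $2\le K<J$. Among data sets in $\R^n$ with $w_J(D)\le m$, the largest value of $w_K(D)$ lies between
\[
\Big(\frac m{6n}\Big)^{n\,t(K,J)}\quad\text{and}\quad Jm\Big(\frac{em}n\Big)^{n(J-K)}.
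\]
\end{cl}
\begin{proof}
For the lower bound take $d=n$ and $k=\lfloor m/(2n)\rfloor\ge m/(3n)$ in proposition \ref{prp:nested}.

For the upper bound, repeat the proof of theorem \ref{thm:upper} with a first block of $J-K+1$ layers and all other blocks of one layer. Keep only the guesses that are true at some data point. Any $m$ affine functions on $\R^n$ have at most $\sum_{i\le n}\binom mi\le(em/n)^n$ activation patterns. So at most $(em/n)^{n(J-K)}$ guesses remain.
\end{proof}

\begin{rmk}
For $K=2$ and for $K=J-1$ we have $t=J-K$, and the two exponents of $m$ differ by one. In fixed dimension $n$, removing one of at least three hidden layers thus costs a width of order between $m^n$ and $m^{n+1}$.
\end{rmk}

The separation does not rest on a few exceptional points, or on data sets much larger than the networks they defeat.

\begin{cl}\label{cl:sample}
(a) Let $2\le K<J$ and $4Kw\rho^{t(K,J)}\le1$. Then $Y_J$ contains a data set of which every network of architecture $w^{(K)}$ misclassifies at least a fraction $1/16$.

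(b) For all $K,w\ge2$ there is a data set $D$ of $O(K^2w^2\log(Kw))$ points with $w_K(D)>w$ and $w_{K+1}(D)\le7\lceil\log_2(2Kw)\rceil$.
\end{cl}
\begin{proof}
(a) Take all points $\varphi_{\alpha_1}\circ\dots\circ\varphi_{\alpha_{J-2}}(\xi_1a_1,\xi_2a_2,\xi_3a_3,0,\dots,0)$, where $\xi_i$ and $a_i$ are as in proposition \ref{prp:parity} with $N=3$ and $H=24w$. Choose one uniformly, revealing the indices $\alpha$ in groups of $t=t(K,J)$.

If the first $l-1$ layers are affine on the current cube, then layer $l$ defines at most $w$ hyperplanes on it. The next group selects a cube met by one of them with probability at most $w\rho^t$. So with probability at least $3/4$, the first $K-1$ layers are affine on the final cube. By equation \ref{eq:bad}, the magnitudes are then unsuitable with probability at most $1/4$. If they are suitable, one of the eight sign vectors is misclassified. The error probability is at least $\frac12\cdot\frac18$.

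(b) Apply (a) with $J=K+1$, $k=4$ and $d=\lceil\log_2(2Kw)\rceil$. ReLU classifiers with $P$ parameters and depth $K$ have VC dimension $O(PK\log P)$ (Bartlett et al., 2019), and here $P=O(Kw^2)$. Their error sets have at most twice that VC dimension. For a family of VC dimension $v$, some $O(v)$ points meet every member of probability at least $1/16$ (Haussler and Welzl, 1987). Take these points as $D$.
\end{proof}

\begin{rmk}
Every data set of $N$ points has $w_2=O(\sqrt N)$ (Yun et al., 2019). For fixed $K$, part (b) gives $w_K=\Omega(\sqrt{N/\log N})$ and $w_{K+1}=O(\log N)$. Such data are almost as hard for $K$ layers as any data can be.
\end{rmk}

\section{Main Results}
\subsection{All Trade-off Curves}
To prescribe a curve, we encode the label once for each depth $J$. The $J$th encoding can be read by the architecture $w_J^{(J)}$. It is protected against narrower networks by lemma \ref{lem:narrow}, and against shallower ones by proposition \ref{prp:nested}. The next lemma gives one function both protections.

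\begin{lem}\label{lem:full}
Let $J\ge2$. Suppose that a bounded labelled set $Y$ is classified by $(m-2)^{(J)}$. Then there is a full function $F:\R^m\to\R$ of architecture $m^{(J)}$ such that $X(F)$ contains a copy of $Y$.
\end{lem}
\begin{proof}
Add two zero units to the first layer, and write the classifier as $G(\sigma(A(x)))$. Here $A$ is affine with values in $\R^m$, and $G$ has architecture $(m-2)^{(J-1)}$. Put $S(u)=\sum_i\sigma(u_i)$, and let $b\ge0$ bound $S(A(x))$ on the points of $Y$. Define
\[
F(u)=G(\sigma(u))+\Lambda\big(2\sigma(S(u)-b-1)-\sigma(S(u)-b)\big).
\]
The two new units lie in layer $2$ and are copied through the later layers. So $F$ has architecture $m^{(J)}$. They vanish at $u=A(x)$ for the points $x$ of $Y$, so $A$ gives a copy of $Y$ in $X(F)$.

Choose $\Lambda$ larger than all the numbers $|G((b+1)\mathbf e_i)|$ and $|G((b+3)\mathbf e_i)|$. Given $e\ne0$, pick $i$ with $e_i\ne0$ and put $\tau=2/e_i$. Let $u_i=b+1$, and let the other coordinates of $u$ be so negative that they remain negative in $u+\tau e$. Then
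\[
F(u)=G((b+1)\mathbf e_i)-\Lambda<0<G((b+3)\mathbf e_i)+\Lambda=F(u+\tau e).\qedhere
\]
\end{proof}

\begin{thm}\label{thm:curve}
(a) For every data set, the numbers $w_K=w_K(D)$ are nonincreasing and satisfy $w_K\le2^{3t(K,J)w_J}$ for $2\le K<J$.

(b) Let $w_1\ge\dots\ge w_L\ge23$ be integers such that
\begin{equation}\label{eq:suff}
w_K\le2^{t(K,J)\,w_J/8}\qquad(2\le K<J\le L).
\end{equation}
Then some data set $D$ has $w_K(D)=w_K$ for every $K=1,\dots,L$.
\end{thm}
\begin{proof}
Part (a) is note 1 together with theorem \ref{thm:upper}. For part (b), take $q=L$.

\textbf{Construction.} Let $F_1(u)=\sum_i\sigma(u_i)-1$ on $\R^{w_1}$. It has architecture $w_1^{(1)}$. It is full: move along $e$ so that one coordinate passes from $0$ to $2$ while the others stay negative.

For $J\ge2$, let $N_J$ be the nested set of height $J$ with $k=4$ and $d_J=\lfloor(w_J-2)/7\rfloor\ge3$. It is classified by $(w_J-2)^{(J)}$. Since $d_J+1\ge(w_J-1)/7\ge w_J/8$, its rate satisfies
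\begin{equation}\label{eq:rate}
\rho_J=2^{-d_J-1}\le2^{-w_J/8}.
\end{equation}
Lemma \ref{lem:full} gives a full function $F_J$ on $\R^{w_J}$, of architecture $w_J^{(J)}$, such that $X(F_J)$ contains a copy of $N_J$. Put
\[
X=X(F_1)\otimes\dots\otimes X(F_L).
\]

\textbf{Upper bounds.} The architecture $w_K^{(K)}$ classifies $X$, by applying $F_K$ to the $K$th factor.

\textbf{Lower bounds.} Fix $K$ and let $w=w_K-1$. If $K\ge2$, inequalities \ref{eq:suff} and \ref{eq:rate} give $w\rho_J^{\,t(K,J)}<1$ for all $J>K$. By proposition \ref{prp:nested} and note 2, $w^{(K)}$ fails on $\bigotimes_{J>K}X(F_J)$. This includes the case $K=1$, and the case $K=L$, where there are no factors.

For each $J\le K$, the function $F_J$ is full on a space of dimension $w_J>w$. Lemma \ref{lem:narrow} adds these factors one at a time. Hence $w^{(K)}$ fails on $X$.

Let $D\subset X$ be the union of the witnesses for $K=1,\dots,L$. It is finite, and the label of a point is determined by $F_1$, so it is a data set. The two bounds give $w_K(D)=w_K$.
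\end{proof}

\subsection{Encoders and Overparameterization}
Huang (2022, proposition 8) explained overparameterized solutions as enlargements of smaller ones, and described encoders by their decreasing widths (section 9.2 there). We show that enlargement can account for every solving architecture, with the smallest ones chosen freely. This needs a layer that hides its output and in which every unit is required. The squared polynomial below is the one used for neighborly polytopes (Gale, 1963).

\begin{lem}\label{lem:enc}
Let $d\ge1$ and $r=\lfloor(m-d-1)/2\rfloor\ge1$. Let $W$ be a $d\times m$ matrix with kernel
\[
\{(P(1),\dots,P(m)):P\text{ a polynomial of degree less than }m-d\}.
\]
Let $f':\R^d\to\R$ be continuous and positively homogeneous, and put $f(x)=f'(W\sigma(x))$. Then $X(f)$ hides $X(f')$ at rate $2\exp(-r^2/m)$. If $f'$ is full, so is $f$.
\end{lem}
\begin{proof}
The matrix $W$ has rank $d$. A polynomial of degree less than $m-d$ can take any values at $m-d$ points. Hence a nonzero vector in the row space of $W$ has more than $m-d$ nonzero entries.

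For an $r$-element set $I\subset\{1,\dots,m\}$, let $W_I$ be $W$ with the columns in $I$ replaced by zeros. For $c\ne0$, the vector $W_I^Tc$ vanishes on $I$ and has more than $m-d-r>r$ nonzero entries. In particular $W_I$ has a right inverse $A_I$.

Let $O_I$ be the open orthant whose coordinates are negative on $I$ and positive elsewhere. On it, $W\sigma(x)=W_Ix$. The subspace $E_I=\ker W_I$ meets $O_I$. To see this, evaluate $P(u)=\prod_{i\in I}(u-i)^2$, which has degree $2r<m-d$, at $1,\dots,m$, and replace the zeros by $-1$. For $p\in E_I\cap O_I$, any $v\in\R^m$ and all small $\varepsilon>0$, we have
\begin{equation}\label{eq:local}
f(p+\varepsilon v)=\varepsilon f'(W_Iv).
\end{equation}

\textbf{Hiding.} A hyperplane containing $E_I$ has a normal of the form $W_I^Tc$. For a fixed hyperplane, all such $I$ therefore avoid one fixed set of more than $r$ indices. They form a fraction at most $(1-r/m)^r\le\exp(-r^2/m)$ of all $r$-element sets.

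Take an integer $H\ge m\exp(r^2/m)$. In each $E_I\cap O_I$ choose $H$ centers in general position within $E_I$. A hyperplane that does not contain $E_I$ contains at most $\dim E_I\le m$ of these. So every hyperplane contains a fraction at most $2\exp(-r^2/m)$ of all centers. By note 5, condition (ii) of definition \ref{dfn:hide} holds for small $\eta$.

Given a finite $Z\subset X(f')$, attach to each center $p\in E_I\cap O_I$ the map $z\mapsto p+\varepsilon A_Iz$. For small $\varepsilon$, equation \ref{eq:local} gives condition (i).

\textbf{Fullness.} No column of $W$ is zero, since a nonzero vector of the kernel has at most $m-2$ zero entries. The indicator vectors of the $(m-r)$-element sets span $\R^m$. If $W_Ie=0$ for all $I$, it follows that $e_i$ times the $i$th column of $W$ is zero for every $i$, and so $e=0$.

Given $e\ne0$, we can thus choose $I$ with $e'=W_Ie\ne0$. Take $z$ and $\tau$ with $f'(z)<0<f'(z+\tau e')$, and take $p\in E_I\cap O_I$. For small $\varepsilon$, equation \ref{eq:local} shows that $x=p+\varepsilon A_Iz$ satisfies $f(x)<0<f(x+\varepsilon\tau e)$.
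\end{proof}

\begin{thm}\label{thm:enc}
Let $M\ge1$, and let $\mathcal A$ be a finite nonempty family of architectures of positive, possibly different, depths. Suppose that each $(m_1,\dots,m_J)\in\mathcal A$ satisfies
\begin{equation}\label{eq:gap}
m_j-m_{j+1}>2+2\sqrt{m_j\ln(2M)}\qquad(j=1,\dots,J),
\end{equation}
where $m_{J+1}=1$. Then there is a data set $D$ with the following property. An architecture of any shape, whose depth and widths are at most $M$, classifies $D$ if and only if it dominates a member of $\mathcal A$.
\end{thm}
\begin{proof}
Take $q=|\mathcal A|$. For $A=(m_1,\dots,m_J)\in\mathcal A$, start with $f_{A,J+1}(y)=y$ on $\R$. For $j=J,\dots,1$, obtain $f_{A,j}:\R^{m_j}\to\R$ from $f_{A,j+1}$ by lemma \ref{lem:enc}. All these functions are positively homogeneous and full. Inequality \ref{eq:gap} gives $r>\sqrt{m_j\ln(2M)}$ in that lemma. So $X(f_{A,j})$ hides $X(f_{A,j+1})$ at a rate less than $1/M$.

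The function $f_{A,1}$ has architecture $A$. Hence every member of $\mathcal A$ classifies
\[
X=\bigotimes_{A\in\mathcal A}X(f_{A,1}).
\]

Let $s=(s_1,\dots,s_K)$ have widths at most $M$ and dominate no member of $\mathcal A$. We show that $s$ fails on $X$. By note 1, it suffices to prove this after appending layers of width $1$, so assume that $K$ is at least every depth in $\mathcal A$. The extended $s$ still dominates no member, because all widths in $\mathcal A$ exceed $1$. For each $A=(m_1,\dots,m_J)$, let $j(A)\le J$ be the first index with $s_j<m_j$.

We prove by downward induction on $j$ that
\begin{equation}\label{eq:ind}
(s_j,\dots,s_K)\quad\text{fails on}\quad\bigotimes_{A:\,j(A)\ge j}X(f_{A,j}).
\end{equation}
For $j=K+1$ there are no factors. Suppose that the statement holds for $j+1$. Since $s_j\le M$, lemma \ref{lem:remove} shows that $(s_j,\dots,s_K)$ fails on the joint set of the $X(f_{A,j})$ with $j(A)>j$. For each $A$ with $j(A)=j$, the function $f_{A,j}$ is full on a space of dimension $m_j>s_j$. Lemma \ref{lem:narrow} adds these factors, which completes the induction.

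The case $j=1$ gives a witness for $s$ in $X$. Only finitely many architectures have depth and widths at most $M$. Let $D$ be the union of the witnesses for those that dominate no member of $\mathcal A$. The others classify $D$ by note 1.
\end{proof}

\begin{rmk}
If $M$ is polynomial in the largest width $m$, inequality \ref{eq:gap} asks for a decrease of only $O(\sqrt{m\log m})$ per layer. If the widths halve at each layer, $M$ can be exponential in the smallest width. For a single such encoder, the loss of one unit from one layer cannot be repaired by widening all the other layers to $M$, or by appending layers up to depth $M$.
\end{rmk}

\section{Discussion}
The two laws of equation \ref{eq:laws} come from the two mechanisms recalled in section 1. Monotonicity is the transmission of a solution through added layers. The exponential ceiling is interference avoidance applied to activation patterns. Theorem \ref{thm:curve} shows that, up to the constant $c$ and apart from widths below $23$, no third law holds for all data sets. Any finer rule for exchanging depth and width must use a property of the data.

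The results concern the existence of solutions and say nothing about training. The data sets are designed for the purpose, and those of section 7 have high dimension and large cardinality. All have structure at very fine scales. Some such irregularity is to be expected: for regular distributions, superpolynomial separations between larger constant depths would imply new lower bounds for threshold circuits (Vardi and Shamir, 2020).

Two questions remain open here. One is to close the gap between $1/8$ and $3$ in equation \ref{eq:laws}. The other is to find an analogue of theorem \ref{thm:enc} for decoders, whose growing widths cannot be forced by a rank argument.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bartlett, P.~L., Harvey, N., Liaw, C., \& Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{Journal of Machine Learning Research}, 20.
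\item Bernstein, S.~N. (1938). Sur le probl\`eme inverse de la th\'eorie de la meilleure approximation des fonctions continues. \emph{C. R. Acad. Sci. Paris}, 206.
\item Eldan, R., \& Shamir, O. (2016). The power of depth for feedforward neural networks. \emph{COLT}.
\item Gale, D. (1963). Neighborly and cyclic polytopes. \emph{Proceedings of Symposia in Pure Mathematics}, 7.
\item Grillo, M., \& Mont\'ufar, G. (2026). Most ReLU networks admit identifiable parameters. arXiv:2605.03601.
\item Hanin, B., \& Sellke, M. (2017). Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.
\item Haussler, D., \& Welzl, E. (1987). $\varepsilon$-nets and simplex range queries. \emph{Discrete \& Computational Geometry}, 2.
\item Huang, C. (2022). Theoretical exploration of solutions of feedforward ReLU networks. arXiv:2202.01919.
\item Krishnan, N., \& Mossel, E. (2026). Depth lower bounds for ReLU networks with binary inputs. arXiv:2606.18540.
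\item Lu, Z., Pu, H., Wang, F., Hu, Z., \& Wang, L. (2017). The expressive power of neural networks: A view from the width. \emph{NeurIPS}.
\item Minsky, M., \& Papert, S. (1969). \emph{Perceptrons}. MIT Press.
\item Mont\'ufar, G., Pascanu, R., Cho, K., \& Bengio, Y. (2014). On the number of linear regions of deep neural networks. \emph{NeurIPS}.
\item Safran, I. (2026a). A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417.
\item Safran, I. (2026b). Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.
\item Telgarsky, M. (2016). Benefits of depth in neural networks. \emph{COLT}.
\item Vardi, G., \& Shamir, O. (2020). Neural networks with small weights and depth-separation barriers. arXiv:2006.00625.
\item Villani, M.~J., \& Schoots, N. (2023). Any deep ReLU network is shallow. arXiv:2306.11827.
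\item Yang, X., \& Yang, Y. (2026). Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589.
\item Yun, C., Sra, S., \& Jadbabaie, A. (2019). Small ReLU networks are powerful memorizers: A tight analysis of memorization capacity. \emph{NeurIPS}.
\end{list}

\end{document}
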